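# On the Complexity of the Elzinga-Hearn Algorithm for Random 1-Center Problems

Claude

*Autonomous unpublished manuscript*

We determine the order of the number of iterations of the Elzinga-Hearn algorithm on $n$ independent random points in the plane. With probability tending to one it is $\Theta(\log\log n)$ for the uniform distribution in a disc and $\Theta(\log^* n)$ for the standard normal distribution. For the uniform distribution in a convex polygon it is bounded in probability. The lower bounds hold in every fixed dimension $d\ge2$. In each such dimension we also obtain $\Theta(\log\log n)$ for densities in a ball that vanish at the boundary like a sufficiently high power of the distance.

**Introduction.** The 1-center problem asks for the smallest circle, or ball, that covers $n$ given points. The algorithm of Elzinga and Hearn [6] keeps a small group of points. It adds the point farthest from the center of the group and discards the points that are no longer needed. The same pivoting step is used in higher dimensions [7]. An iteration takes $O(n)$ time. Although a linear-time algorithm is known [11], this much simpler method is widely used.

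Drezner and Shelah [4] constructed planar problems that need $\Omega(n)$ iterations, and gave a bound of $O(\log^2(1/\epsilon))$ iterations for accuracy $\epsilon$. They also reported, from the experiments in [5, 8], that on random problems the number of iterations does not appear to grow with $n$.

We know of no analysis that explains this observation. The general convergence bounds for such methods are either polynomial in $1/\epsilon$ [1] or depend on a condition number of the data [10]. The closely related method of Wolfe is exponential in the worst case when the dimension grows [3]. The optimal ball of a random sample is studied in [9]. Borgwardt's probabilistic analysis of the simplex method [2] concerns the shadow-vertex rule, whose path can be described without running the algorithm. No such description is available here.

In this paper we show that the observation is correct for uniform points in a polygon and narrowly fails for round distributions. The number of iterations has order $\log\log n$ for uniform points in a disc, and order $\log^* n$ for normal points in the plane. Here $\log^* n$ is the number of times the logarithm must be applied to bring $n$ to 1 or below. The running times are therefore $\Theta(n\log\log n)$ and $\Theta(n\log^* n)$.

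The main tool is a deterministic theorem valid in every dimension. As long as the farthest points found are almost as far as those of a full ball would be, a bounded number of iterations reduces the error to the size of this discrepancy. No nondegeneracy is assumed.

Our bounds hold with probability tending to one; we do not bound expectations. For $d\ge3$ we prove the lower bounds for all the round distributions considered, but the matching upper bound only for densities that vanish fast enough at the boundary.

**The algorithm.** The dimension $d\ge2$ is fixed. A *support* of a finite set is a minimal subset with the same smallest covering ball. It is well known that a support is affinely independent and lies on the boundary of this ball. The center is a convex combination of its points with positive weights.

*The Elzinga-Hearn Algorithm.*

Step (1) Put $k=0$ and let $I_0$ be a support of the first three points.

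Step (2) Let $c_k$ and $r_k$ be the center and radius of the smallest ball covering $I_k$.

Step (3) Find a point $x_k$ farthest from $c_k$. If $|x_k-c_k|=r_k$, stop.

Step (4) Let $I_{k+1}$ be a support of $I_k\cup\{x_k\}$, increase $k$ by one, and return to Step 2.

In the plane this differs from the version in [4] in one respect: when two points determine the circle, no third point is kept. Let $T$ be the final value of $k$. The radii increase strictly, so no group occurs twice. The group $I_{k+1}$ contains $x_k$ and at least one point of $I_k$.

When all the points lie in the unit ball about the origin we use the notation
$$h(x)=1-|x|^2,\quad a_k=|c_k|,\quad g_k=1-r_k^2,\quad G_k=g_k+a_k^2,\quad s_k=a_k+g_k .$$
The number $s_k$ measures how far the current ball is from the unit ball. The $g_k$ decrease, but the $s_k$ need not.

Let $e_k$ be a unit vector with $c_k=-a_ke_k$. Then
$$|x-c_k|^2-r_k^2=G_k+2a_k\langle e_k,x\rangle-h(x)=G_k+2a_k-\Delta_k(x), \tag{1}$$
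where
$$\Delta_k(x)=(1+a_k)h(x)+a_k|x-e_k|^2. \tag{2}$$
Thus $x_k$ minimizes $\Delta_k(x)$. We call $\Delta_k=\Delta_k(x_k)$ the *deficit* of iteration $k$. It would be zero if every point of the ball were available.

If $c_k=\sum_{x\in I_k}\lambda_xx$ is the convex combination above, then
$$g_k=\sum\lambda_xh(x)+a_k^2,\qquad\text{so}\quad a_k^2\le g_k\le G_k\le2g_k. \tag{3}$$
By (1), every $x\in I_k$ satisfies
$$h(x)=G_k+2a_k\langle e_k,x\rangle,\qquad\text{so}\quad s_k-3a_k\le h(x)\le2s_k. \tag{4}$$
Put $E_k=|x_k-c_k|^2-r_k^2$. By (1), both $E_k$ and $\Delta_k$ are at most $2s_k$, and $E_k\ge s_k-\Delta_k$.

The first lemma is standard (compare [1, 4]).

LEMMA 1. *For $k<T$, $\;r_{k+1}^2-r_k^2\ge E_k^2/16$.*

PROOF. Give weight $\theta=E_k/8$ to $x_k$ and weights $(1-\theta)\lambda_x$ to $I_k$. The variance of this distribution is $r_k^2+\theta E_k-\theta^2|x_k-c_k|^2$. It is at most $r_{k+1}^2$, and $|x_k-c_k|\le2$. ∎

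**Points in a polytope.** We begin with the case in which the number of iterations does stay bounded.

THEOREM 1. *For independent uniform points in a fixed convex polytope, $T$ is bounded in probability.*

PROOF. Write a point of the polytope as a convex combination $x=\sum\mu_vv$ of the vertices. For every $c$,
$$|x-c|^2=\sum_v\mu_v|v-c|^2-\sum_{\{v,w\}}\mu_v\mu_w|v-w|^2 .$$
If $v$ has the largest weight, the last sum is at least a constant times $1-\mu_v$, hence at least a constant times $|x-v|$.

For large $K$, with probability close to one every vertex has a sample point within distance $Kn^{-1/d}$. Then, for every $c$ in the polytope, the farthest sample point is within $O(Kn^{-1/d})$ of a vertex. The expected number of sample points so placed is bounded. All groups consist of such points and of the three starting points, and no group is repeated. ∎

**A deterministic bound.**

THEOREM 2. *There are constants $L$ and $C_0$, depending only on $d$, such that for any points in the unit ball and any $L$ consecutive iterations $k<T$,*
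$$\min s_k\le C_0\max\Delta_k .$$

PROOF. Suppose not. Then there is a sequence of stretches of consecutive iterations, possibly from different problems, whose lengths tend to infinity and for which $\max\Delta_k/\min s_k\to0$. Call such a sequence *bad*. It stays bad when we pass to a subsequence, or to substretches whose lengths tend to infinity. The symbol $o(\cdot)$ refers to this sequence.

Choose a bad sequence in which each stretch has a set $J$ of points belonging to all its groups, with $|J|$ constant and as large as possible. Then there is an integer $\ell$ such that, in all but finitely many stretches, no point outside $J$ belongs to $\ell$ consecutive groups. Otherwise we could extract a bad sequence with a larger $J$.

Put $N_k=I_k\setminus J$, and let $W_k$ be the total weight of $N_k$ in $c_k$. After $\ell$ iterations of any substretch, every point of $N_k$ has entered during that substretch.

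Since $E_k\ge s_k/2$, Lemma 1 gives
$$r_{k+1}^2-r_k^2\ge s_k^2/64. \tag{5}$$
Apply (4) to $x_{k-1}\in I_k$. Since $h(x_{k-1})=o(s_k)$, we get $a_k\ge s_k/4$ for all iterations but the first, which we drop. Then (2) gives $x_k=e_k+o(1)$. By (4), if $x_j\in I_k$ entered during the stretch,
$$\langle x_k,x_j\rangle=-\alpha_k+o(1),\qquad\text{where }\alpha_k=G_k/(2a_k)\in[0,4]. \tag{6}$$

Suppose for now that $J$ is not empty. Let $y$ be the point of its affine hull nearest to the origin, and write the hull as $y+U$ with $U$ a linear subspace. Let $y+p$, with $p\in U$, be the point of the hull equidistant from $J$. As $c_k$ is also equidistant from $J$,
$$c_k=p+y+w_k,\qquad w_k\perp U,$$
and $r_k^2-|w_k|^2$ is constant. Hence $a_k\ge|p|$ and $a_k\ge|y+w_k|$, and by (5),
$$|w_{k+1}|^2\ge|w_k|^2+s_k^2/64. \tag{7}$$
If $\Pi$ is the orthogonal projection on $U^\perp$, then
$$w_k=\sum_{x\in N_k}\lambda_x(\Pi x-y). \tag{8}$$
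Since $|w_k|$ increases, we may assume that one of the following two cases holds throughout.

*Case a.* $|w_k|>2|y|$. Then $s_k\ge|w_k|/2$, so by (7) $|w_k|$ grows geometrically. Also $|w_{k+1}|\ge(|p|+g_k)/8$, and $g_k$ decreases. In the second half of the stretch, therefore,
$$|y|+|p|+g_k=o(|w_k|).$$
There $\alpha_k=o(1)$, $y=o(1)$, and $x_k=-w_k/|w_k|+o(1)$.

After $\ell$ more iterations, (6) shows that $N_k\cup\{x_k\}$ is orthonormal up to $o(1)$. Moreover (8) reads $w_k=\sum_{N_k}\lambda_xx+o(W_k)$. It follows that $\langle w_k,x_k\rangle=o(|w_k|)$, which contradicts $x_k=-w_k/|w_k|+o(1)$.

*Case b.* $|w_k|\le2|y|$. By (7), the sum of $s_k^2$ over all iterations but the last is at most $256|y|^2$. So $y\ne0$, and we can pass to substretches on which $s_k=o(|y|)$. There $w_k=-y+o(|y|)$, and (8) gives $W_k\ge|y|/3$. Thus $a_k=o(W_k)$.

Let $V$ be the linear span of $J$, and let $v_k$ be the projection of $x_k$ on $V$. For $x_j\in N_k$ put $\mu_{kj}=\lambda_{x_j}/W_k$. Projecting $c_k$ on $V^\perp$ gives
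$$\sum_j\mu_{kj}x_j=\sum_j\mu_{kj}v_j+o(1),\qquad\sum_j\mu_{kj}=1. \tag{9}$$

We have $2\langle c_k,y\rangle=|y|^2-|w_k|^2+|y+w_k|^2$, and the last term is at most $a_k^2=o(a_k|y|)$. So the projection of $c_k$ on $V$ is
$$p+m_ky+o(a_k),\qquad m_k=\frac{|y|^2-|w_k|^2}{2|y|^2}.$$
The $m_k$ decrease, so the vectors $p+m_ky$ move monotonically along a line. On a substretch of proportional length, any two of them make an angle of at most $\pi/3$. Since $v_k=-(p+m_ky)/a_k+o(1)$, we obtain there
$$\langle v_k,v_j\rangle\ge\tfrac12|v_k||v_j|-o(1). \tag{10}$$

If $J$ is empty, (5) lets us pass to substretches with $a_k=o(1)$. Then (9) and (10) hold with all $v_k=0$, so the rest of the argument covers this case too.

Take $3\ell+1$ consecutive iterations. Pass to a subsequence in which the pattern of entries and exits is fixed and $x_k,v_k,\alpha_k,\mu_{kj}$ converge. We use the same letters for the limits. After the first $\ell$ iterations put $q_k=\sum_j\mu_{kj}x_j=\sum_j\mu_{kj}v_j$. By (6) and (10),
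$$0\ge-\alpha_k=\langle x_k,q_k\rangle=\langle v_k,q_k\rangle\ge\tfrac12|v_k|\sum_j\mu_{kj}|v_j|\ge\tfrac12|v_k||q_k| .$$
Hence $\alpha_k=0$ and $|v_k||q_k|=0$. After $\ell$ further iterations $N_k$ is orthonormal by (6). From then on $q_k\neq0$, and so $v_k=0$. After another $\ell$ iterations $q_k=\sum_j\mu_{kj}v_j=0$, a contradiction. ∎

**Round distributions.** We treat two models together. In each we define a unit $u$ and a function $N$, and we call $h(x)/u$ the *depth* of $x$.

In the *power model* with exponent $b>0$, the points are independent with a fixed density in the unit ball. The density lies between two positive multiples of $h(x)^{b-1}$. The uniform distribution has $b=1$. We put
$$u=n^{-1/b},\qquad N(z)=z^b,\qquad\gamma=\frac{d-1}{2b+d-1},\qquad D(S)=S^{\gamma+\eta},$$
where $0<\eta<1-\gamma$ is a small constant.

In the *normal model*, the points are independent standard normal vectors. Given $\epsilon>0$, choose $R$ so that a point has norm above $R$ with probability $\epsilon/n$. Then $R^2\sim2\ln n$. We condition on the event that no norm exceeds $R$, which has probability at least $1-\epsilon$, and divide all points by $R$. We put
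$$u=2/R^2,\qquad N(z)=e^z,\qquad D(S)=5d\ln S,\qquad\eta=1.$$
The density, multiplied by $n$, is now of order $u^{-1}e^{h(x)/u}$.

In both models, let $1\le z\le1/(2u)$ and take a set of directions of spherical measure $\omega$. The expected number of points with depth at most $z$ and direction in this set is of order $N(z)\omega$. In the normal model the implied constants depend on $\epsilon$. They will affect only the thresholds $K_0$, $K$ below and additive constants.

We write $\sigma_k=s_k/u$ and $A_k=a_k/u$. With probability tending to one the three starting points have depth at least $u^{-1/2}$.

LEMMA 2. *For every $\epsilon>0$ there is a $K_0$ such that, for large $n$, the following hold with probability at least $1-\epsilon$. Here $z,z'$ range over $[K_0,1/(2u)]$.*

(a) *If $S\ge K_0$ and $A_k\le S$, then $\Delta_k\le uD(S)$. In particular $x_k$ has depth at most $D(S)$.*

(b) *Any two points $p,q$ of depth at most $z$ satisfy $|p+q|\ge N(z)^{-9}$. Any third such point $x$ satisfies $|\langle x,p-q\rangle|\ge N(z)^{-9}$.*

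(c) *If $d=2$, distinct points $p,q$ of depths at most $z,z'$ satisfy $|\det(p,q)|\ge(N(z)N(z'))^{-1-\eta}$.*

PROOF. (a) For each power of two $S$ between $K_0$ and $2/u$, cover the sphere by $O(\theta^{1-d})$ caps of angular radius $\theta$. We require every cap to contain the direction of a point of depth at most $\zeta$. In the power model take $\zeta=D(S)/16$ and $\theta^2=D(S)/(32S)$. In the normal model take $\zeta=d\ln S$ and $\theta^2=1/S$.

The expected number of such points in a cap is at least a constant times $S^{\eta b}$ in the first model and $S$ in the second. The probabilities of failure therefore have a small sum when $K_0$ is large.

If $A_k\le S$, the point in a cap containing $e_k$ has $\Delta_k(x)\le u(4\zeta+8S\theta^2)\le uD(S/2)$. Since $A_k\le1/u$, rounding up to a power of two proves (a).

(b) Given the norms of the points, $|p+q|<\rho$ and $|p-q|<\sqrt\rho$ each have probability $O(\sqrt\rho)$. If $|p-q|\ge\sqrt\rho$, then $|\langle x,p-q\rangle|<\rho$ has probability $O(\sqrt\rho)$. So the expected number of violations with $N(z)$ between $2^i$ and $2^{i+1}$ is $O(2^{3i-9i/2})$, which is summable.

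(c) In the same way, the expected number of violations with $N(z)$ of order $2^i$ and $N(z')$ of order $2^j$ is $O(2^{-\eta(i+j)})$. ∎

LEMMA 3. *For fixed $K$, the number of iterations with $g_k\le uK$ is bounded in probability.*

PROOF. Order the points of such a group by depth. By (3) the first has depth at most $K_1=K$.

Suppose that the first $j\le d$ points have depth at most $K_j$. The expected number of sample points of depth at most $K_j$ is bounded, and their directions have bounded densities. So there is a $\rho_j>0$ such that, with probability close to one, the convex hull of any $j$ of them has distance at least $\rho_j$ from the origin.

But $|c_k|\le\sqrt{uK}\to0$. Hence the remaining points of the group have total weight at least $\rho_j/3$. By (3) the next point has depth at most $K_{j+1}=3K/\rho_j$.

All these groups therefore consist of points of depth at most $K_{d+1}$. The number of such points is bounded in probability, and no group is repeated. ∎

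From now on we assume the conclusions of Lemma 2, and $K$ denotes a constant that is sufficiently large compared with $K_0$. By Lemma 3, an upper bound on $T$ needs only a bound on the first $k$ with $\sigma_k\le K$.

**The lower bounds.** We follow the algorithm backward from its last iteration.

THEOREM 3. *Let $d\ge2$. With probability tending to one, $T\ge c\log\log n$ in the power model, where $c=c(b,d)>0$. In the normal model $T\ge(1-o(1))\log^* n$ with probability tending to one.*

PROOF. Since $E_T=0$, we have $s_T\le\Delta_T$. So $\sigma_T\le K$ by Lemma 2(a).

We claim that there is a constant $M$ with the following property. If $S\ge K$ and $N(2S)^M\le u^{-1/3}$, then
$$\sigma_{k+1}\le S\quad\text{implies}\quad\sigma_k\le N(2S)^M. \tag{11}$$

By (4) the points of $I_{k+1}$ have depth at most $2S$. Put $\rho=N(2S)^{-9}$. If $I_{k+1}$ had only two points, their sum would have length $2a_{k+1}\le2uS<\rho$, contrary to Lemma 2(b). So $I_{k+1}$ contains $x_k$ and two points $p,q$ of $I_k$.

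Suppose $A_k\ge K_0$. By (4), $|\langle e_k,p-q\rangle|\le S/A_k$. By (2) and Lemma 2(a), $|x_k-e_k|^2\le D(A_k)/A_k$. Thus
$$\rho\le|\langle x_k,p-q\rangle|\le S/A_k+2\sqrt{D(A_k)/A_k}.$$
This bounds $A_k$ by a fixed power of $N(2S)$, and the same bound is trivial when $A_k<K_0$. Since $\sigma_k\le2S+3A_k$ by (4), the claim follows.

By (4), $\sigma_0\ge u^{-1/2}/2$ with probability tending to one. So $T$ is at least the number of applications of $S\mapsto N(2S)^M$ needed to pass from $K$ beyond $u^{-1/3}$, less one. In the power model the map is $S\mapsto(2S)^{bM}$, and this number has order $\log\log n$. In the normal model the map is $S\mapsto e^{2MS}$, and the number is $\log^*n-O(1)$. Since $\epsilon$ was arbitrary, the theorem follows. ∎

**The upper bounds in the plane.** If $\sigma_k$ stayed below $S$ for $L$ iterations, Theorem 2 and Lemma 2(a) would bring it down to $C_0D(S)$. The difficulty is that a thin triangle can throw the center far away, and then the next point found is deep. The following two lemmas limit this effect.

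LEMMA 4. *If $d=2$ and $p,q\in I_k$ are linearly independent, then*
$$s_k\le3\max\{g_k,h(p),h(q)\}/|\det(p,q)|.$$

PROOF. By (4), $2\langle c_k,p\rangle=G_k-h(p)$ and $2\langle c_k,q\rangle=G_k-h(q)$. Solving these equations gives $a_k\le\max\{G_k,h(p),h(q)\}/|\det(p,q)|$. Now use $G_k\le2g_k$. ∎

LEMMA 5. *Let $d=2$ and let $p$ be a point of $I_k$ with the smallest $h$. If $p\notin I_{k+1}$, then*
$$s_k\le2g_k+\Delta_k+150s_k^2,$$
*and some $q\in I_k\cap I_{k+1}$ satisfies $h(q)\le h(p)+2\Delta_k+300s_k^2$.*

PROOF. We omit the index $k$. If $a=0$, all points of $I_k$ have the same $h$ and both claims are clear. Let $a>0$. We first find $q\in I_k\cap I_{k+1}$ with
$$|q+e|\le|x-e|+12\sqrt s. \tag{12}$$

*Case a.* $I_{k+1}=\{q,x\}$. Then $|q+x|=2a_{k+1}\le2\sqrt s$ by (3), and (12) follows.

*Case b.* $I_{k+1}=\{q,q',x\}$, so that $I_k=\{p,q,q'\}$. Both centers lie on the bisector of $qq'$. The new circle is larger and covers $p$. Therefore $c$ lies between the midpoint of $qq'$ and $c_{k+1}$, and hence in the triangle $qq'x$.

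Put $\omega(y)=(y-c)/|y-c|$. Let $\Gamma$ be the arc of the unit circle from $\omega(q)$ to $\omega(q')$ that avoids $\omega(p)$. We have just shown that $-\omega(x)\in\Gamma$.

Since $p$ has the largest norm in $I_k$, the vector $\omega(p)$ is at least as close to $-e$ as $\omega(q)$ and $\omega(q')$ are. So $-e\notin\Gamma$. Hence an end of $\Gamma$, say $\omega(q)$, lies on the shorter arc from $-e$ to $-\omega(x)$. This gives $|\omega(q)+e|\le|\omega(x)-e|$. Also $|\omega(y)-y|\le2a+h(y)\le4s$ for $y=q,x$. Since $s\le2$, (12) follows.

By (12) and (2), $a|q+e|^2\le2\Delta+288s^2$. Equation (4) can be written as
$$(1-a)h(q)=G-2a+a|q+e|^2 .$$
The left side is nonnegative, which gives the first claim. The second follows from $G-2a\le h(p)$ and $ah(q)\le2s^2$. ∎

By Theorem 2 and Lemma 2(a), within $L$ iterations the algorithm stops or reaches $\sigma_k\le C_0D(1/u)$. From then on $s_k\le\sqrt{g_k}+g_k=o(1)$. The first claim of Lemma 5 then gives:
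$$\text{if a point of least depth leaves } I_k,\text{ then } s_k\le3(g_k+\Delta_k). \tag{13}$$

THEOREM 4. *Let $d=2$. In the power model with any $b>0$, and in particular for uniform points in a disc, $T=\Theta(\log\log n)$ with probability tending to one.*

PROOF. Here $\gamma=1/(2b+1)$, so $\gamma(1+b+b\gamma)<1$. Choose $\kappa$ strictly between this number and 1, and take $\eta$ small.

Suppose $\sigma_k\le S$, where $K\le S\le C_0D(1/u)$. We show by induction on $j>k$ that

(i) all points of $I_j$ have depth at most $2S$;

(ii) some point of $I_j$ has depth at most $D(6S)$.

For $j=k+1$ both follow from (4) and Lemma 2(a). Suppose they hold for $j$. Since $g_j\le uS$, Lemmas 4 and 2(c) give
$$\sigma_j\le6S\,\bigl(2S\,D(6S)\bigr)^{b(1+\eta)}\le S^{1+b+b\gamma+O(\eta)}.$$
So $\Delta_j\le uS^\kappa$, and (i) holds for $j+1$. If the point of least depth stays, (ii) holds too. Otherwise (13) gives $\sigma_j\le6S$, so $x_j$ has depth at most $D(6S)$. This completes the induction.

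All deficits after iteration $k$ are thus at most $uS^\kappa$. By Theorem 2, within $L$ iterations the algorithm stops or reaches $\sigma_j\le C_0S^\kappa\le S^{(1+\kappa)/2}$. After $O(\log\log n)$ such rounds $\sigma_j\le K$. Lemma 3 and Theorem 3 complete the proof. ∎

THEOREM 5. *For standard normal points in the plane, $T=\Theta(\log^*n)$ with probability tending to one.*

PROOF. Here $D(S)=10\ln S$. Suppose $\sigma_k\le S$, where $K\le S\le10C_0\ln(1/u)$. We show that within $2L$ iterations the algorithm stops or reaches $\sigma_j\le C\ln S$, for an absolute constant $C$.

Let $j>k$, and suppose all points of $I_j$ have depth at most $z$, where $z\ge S$. Lemmas 4 and 2(c) give $\sigma_j\le3ze^{4z}\le e^{5z}$, and so $\Delta_j\le50uz$. We start with $z=2S$ at $j=k+1$. It follows that the deficits of iterations $k+1,\dots,k+L$ are at most $uC_1S$, where $C_1=2\cdot50^L$. By Theorem 2 one of these iterations, say $k'$, has $\sigma_{k'}\le C_0C_1S$.

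Each of $I_{k+1},\dots,I_{k'}$ contains a point of depth at most $11\ln S$. Indeed, $x_k$ is such a point. Whenever the point of least depth leaves $I_j$, (13) gives $\sigma_j\le3(1+C_1)S$, and $x_j$ is again such a point.

Consider the statement
$$\sigma_j\le S^t,\quad\text{and } I_j \text{ has a point of depth at most } t\ln S. \tag{14}$$
It holds for $j=k'$ with $t=11$. Suppose it holds for $j$ with a constant $t\ge11$. Then $\Delta_j\le10ut\ln S$, and $s_j^2/u\le uS^{2t}=o(1)$. By Lemma 5 a point of $I_j$ of depth at most $22t\ln S$ stays in the group. Together with $x_j$, this gives two such points in $I_{j+1}$. Lemmas 4 and 2(c) yield
$$\sigma_{j+1}\le3S\cdot S^{88t}\le S^{100t}.$$
So (14) holds for $j+1$ with $100t$ in place of $t$.

The deficits of the $L$ iterations starting at $k'$ are therefore $O(u\ln S)$, and Theorem 2 gives the required $j$. The map $S\mapsto C\ln S$ brings $S$ down to $K$ in $\log^*n+O(1)$ steps. Lemma 3 and Theorem 3 complete the proof. ∎

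**Higher dimensions.** Lemma 5 is special to the plane. In its place we use the randomness of the points that the algorithm has not yet met.

LEMMA 6. *Let $k<T$ and $0<\rho\le1$. Suppose $x_k$ has distance at least $\rho$ from the affine hull of any $d$ or fewer points of $I_k\cup\{0\}$. Then $s_{k+1}\le4s_k/\rho$.*

PROOF. Put $F=I_{k+1}\setminus\{x_k\}$ and $v=c_{k+1}-c_k$.

If $|F|=d$, then $v$ is normal to the hyperplane through $F$, and $E_k=2\langle v,x_k-p\rangle$ for $p\in F$. So $|v|\le s_k/\rho$.

If $|F|<d$, let $\lambda$ be the weight of $x_k$ in $c_{k+1}$. Projection orthogonal to the linear span of $F$ gives $\lambda\rho\le a_{k+1}$. Averaging $|x-c_k|^2-r_k^2$ over $I_{k+1}$ with its weights gives
$$r_{k+1}^2+|v|^2-r_k^2=\lambda E_k .$$
Hence $|v|^2\le2a_{k+1}s_k/\rho$, and so $|v|\le a_{k+1}/2+s_k/\rho$.

In both cases $a_{k+1}\le2a_k+2s_k/\rho$. Since $g_{k+1}\le g_k$, the lemma follows. ∎

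THEOREM 6. *For every $d\ge2$ there is a $b_0(d)$ such that, in the power model with $b\ge b_0(d)$, $T=\Theta(\log\log n)$ with probability tending to one.*

PROOF. Put $m=2d(d+1)+4$ and $M=m^L$. Take $b\ge1$ so large that
$$3\gamma M(12M)^{L+1}\le1/2,$$
and take $\eta=\gamma/(4b+4d)$. Then $D(S)\le S^{5\gamma/4}$ and $N(D(S))\le S^d$.

A point is *seen* before iteration $k$ if it is a starting point or one of $x_0,\dots,x_{k-1}$. Given the history, the unseen points are independent. Each has the original distribution conditioned on $\Delta_j(x)\ge\Delta_j$ for all $j<k$. While the deficits obey Lemma 2(a), this excludes only points with $h(x)<uD(1/u)=o(1)$. So the conditional density is at most twice the original one.

Call iteration $k$ *fresh* if $A_k\ge\sigma_k^{1/3}$ and all points seen before it have depth greater than $\sigma_k^{2\gamma M}$. Iteration 0 is fresh with probability tending to one, because $c_0\ne0$ almost surely and its distribution does not depend on $n$.

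Let $k$ be fresh, with $S=\sigma_k\ge K$, and suppose the algorithm makes $L$ more iterations. We exclude two events of small conditional probability. We then find a fresh iteration $k'<k+L$ with $\sigma_{k'}\le S^{1/2}$.

*The first event.* For $0\le i\le L$ put $Y_i=S^{m^i}$ and $\rho_i=Y_i^{-2d(d+1)-2}$. Let $Q_i$ be the set of points unseen before iteration $k$ with depth at most $D(Y_i)$. We exclude that, for some $i$, a point of $Q_i$ lies within $\rho_i$ of the affine hull of at most $d$ other points of $I_k\cup Q_i\cup\{0\}$.

Given its norm, such a point is within $\rho$ of a fixed hyperplane with probability $O(\sqrt\rho)$. So the expected number of violations is
$$O\Bigl(\sum_iY_i^{d(d+1)}\sqrt{\rho_i}\Bigr)=O(1/S).$$

It follows by induction that $\sigma_{k+i}\le Y_i$. Indeed, this bound gives $x_{k+i}$ depth at most $D(Y_i)\le S^{2\gamma M}$. Since $k$ is fresh, $x_{k+i}\in Q_i$. Lemma 6 then gives $\sigma_{k+i+1}\le4Y_i/\rho_i\le Y_{i+1}$.

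The $L$ deficits starting at $k$ are thus at most $uS^{2\gamma M}$. By Theorem 2,
$$\min_{k\le j<k+L}\sigma_j\le S_0:=S^{3\gamma M}. \tag{15}$$

*The second event.* Let $k\le j<k+L$ with $A=A_j\ge S^\gamma$, and write $D=D(A)$. Consider the points unseen before $j$ with $\Delta_j(x)\le uD$. We exclude that one of them has depth within $A^{\gamma/2}$ of zero, or within $A^{\gamma/2}$ of the depth of a point of $I_k\cup\{x_k,\dots,x_{j-1}\}$.

By (2) these points have depth at most $D$, and their directions lie in a cap of measure $O((D/A)^{(d-1)/2})$. So the expected number of violations is
$$O\bigl(A^{\gamma/2}D^{b-1}(D/A)^{(d-1)/2}\bigr)=O(A^{-\gamma/4})=O(S^{-\gamma^2/4}).$$

*The next fresh iteration.* Put $S_{i+1}=S_i^{12M}$, so that $S_{L+1}\le S^{1/2}$. One of the $L+1$ intervals $(S_i,S_{i+1}]$, $0\le i\le L$, contains none of $\sigma_k,\dots,\sigma_{k+L-1}$. Fix this $i$, and let $k'$ be the first iteration after $k$ with $\sigma_{k'}\le S_i$. By (15), $k'<k+L$.

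For $k\le j<k'$ we have $\sigma_j>S_{i+1}$. We also have $A_j\ge\sigma_j^{1/3}\ge S^\gamma$. For $j=k$ this is assumed. For $j>k$ it follows from (4) applied to $x_{j-1}$, whose depth is at most $S^{2\gamma M}\le\sigma_j/2$.

Because the second event is excluded, every point first seen in these iterations has depth greater than
$$S_{i+1}^{\gamma/6}=S_i^{2\gamma M}\ge\sigma_{k'}^{2\gamma M}.$$
The points seen before iteration $k$ also exceed this depth.

It remains to bound $A_{k'}$ from below. Let $x$ be the point of $I_{k'}$ whose first appearance is the latest, say as $x_j$. Then $j\ge k$, since $x_{k'-1}\in I_{k'}$ was unseen before $k$. The depth of $x$ differs from that of any other point of $I_{k'}$ by more than $A_j^{\gamma/2}$. By (4), $4A_{k'}\ge A_j^{\gamma/2}$. The depth of $x$ is at most $A_j^{5\gamma/4}$, so (4) also gives
$$\sigma_{k'}\le(4A_{k'})^{5/2}+3A_{k'}\le A_{k'}^3 .$$
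Thus $k'$ is fresh.

We repeat the argument from the first fresh iteration after $k$ with $\sigma\le S^{1/2}$, which is a stopping time. After $O(\log\log n)$ rounds we reach $\sigma\le K$. Each value of $S$ is at most the square root of the preceding one. So the conditional probabilities of the excluded events sum to $O(K^{-\gamma^2/4})$, which is small for large $K$. Lemma 3 and Theorem 3 complete the proof. ∎

Note that Theorem 2 applies to the uniform and normal distributions in every dimension. With probability tending to one, after $L$ iterations the relative error of the radius is $O(n^{-2/(d+1)+\eta})$ in the first case and $O(\log\log n/\log n)$ in the second. We have not proved upper bounds on $T$ matching Theorem 3 for these two distributions when $d\ge3$.

Also note that this remaining difficulty comes only from discarding points. Suppose that all points found are kept, as in [1]. Let iterations $j<k$ both have $\sigma$ between $100D(S)$ and $S$, with $S\ge K$. Since the $k$th ball covers $x_j$, (1) gives $a_k\ge s_k/4$ and $\langle e_k,x_j\rangle\le0.02$, whereas $\langle e_k,x_k\rangle\ge0.98$. So $|x_k-x_j|>1/2$, and at most $5^d$ iterations fall in this range. Each iteration with $\sigma\le K$ adds a new point of depth at most $2K$. Hence in every fixed dimension, with probability tending to one, that variant stops after $O(\log\log n)$ iterations in every power model and after $O(\log^*n)$ iterations in the normal model.
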